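\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\ii}{\mathrm i}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\bx}{\mathbf x}
\allowdisplaybreaks

\title{\Large\bf The size of arrival costs in distributed moving horizon estimation:\\ A recursive construction and lower bounds for linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partition-based distributed moving horizon estimation, the exact arrival cost generally couples all subsystems, whereas a usable one must follow the interconnection graph. We study how many variables it takes to reconcile the two for detectable linear time-invariant networks, when the estimation problem is solved to optimality at every sample. Let $T$ and $\tau$ be the maximum and the mean, over frequency, of the inverse of a Lipschitz lower bound on the Hautus detectability margin. Let $\kappa$ bound $2T$ and the noise-normalized Kalman covariance. For any fixed window, we construct an arrival cost with $O(\tau\log(\kappa/\epsilon))$ auxiliary copies of each local state. Its recursion needs neither the model nor communication. For any graph and coupling strength, and with convex state constraints in the window, the estimator is robustly exponentially stable and within $\epsilon$, in $\ell_2$ gain, of the centralized estimator with the Kalman arrival cost. When $\epsilon$ is below a fixed power of $1/\kappa$, this size is optimal in the worst case up to an absolute factor, even among nonquadratic arrival costs. In the same regime, separable quadratic arrival costs need a window of order $T\log(1/\epsilon)$ in the worst case. The gap can be exponential: symmetric state matrices allow $\tau=O(\log\kappa)$, while $T$ can be of order $\kappa$.
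\end{abstract}

\noindent{\bf Keywords:} Distributed state estimation, moving horizon estimation, arrival cost approximation, all-pass filters, lower bounds

\section{Introduction}
A large process is usually monitored unit by unit. In partition-based estimation, each unit has an estimator that is responsible for its own states and communicates with the units to which it is physically connected. Distributed moving horizon estimation (DMHE) suits this setting because the least-squares cost over a window inherits the sparsity of the process and accommodates constraints.

Two families of DMHE schemes have been developed. Non-iterative schemes solve each local problem once per sample, and their convergence is proved under conditions on the coupling \cite{farina10,farina24,liyin}. Iterative schemes exchange estimates repeatedly and recover the minimizer of the joint problem \cite{schneider15,schneider16,li23}. In both families the data older than the window are summarized by an arrival cost.

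The arrival cost is where sparsity is lost. For an unconstrained linear system its exact weight is the inverse Kalman covariance \cite{rao01}, which is dense in general. The schemes above use a sum of local quadratic terms instead. In the centralized theory, a crude arrival cost is compensated by a long window \cite{schiller23}. Li and Yin \cite{liyin} pointed out that a better arrival cost should permit a shorter window in DMHE as well, and derived a local Riccati recursion with the estimates of the neighbors held fixed. Their work raises a quantitative question. Can a local recursion approach the centralized arrival cost, and by how much can it shorten the window?

Our answer draws on ideas from outside DMHE. Replacing a delay line by an all-pass filter is the principle of Laguerre, Kautz and generalized orthonormal bases \cite{heuberger95,wahlberg96}, which are also used in predictive control \cite{wang04}. Recovering the state from a fixed bank of output filters is the principle of the observers in \cite{kazantzis98}. Massoudi, Opmeer and Reis \cite{massoudi16} interpreted a Riccati iteration as optimal control on rational subspaces. Ingerman, Druskin and Knizhnerman \cite{ingerman00} used rational approximation to replace a long elliptic domain by a few grid layers.

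Two quantitative results are closest to ours. Massei and Saluzzi \cite{massei24} bound the off-diagonal singular values of continuous-time Riccati solutions, for quasiseparable coefficients and a dissipative state matrix. Rashidinejad, Jiao and Russell \cite{slip} approximate the Kalman predictor by polylogarithmically many fixed filters when its closed-loop matrix is diagonalizable with real spectrum, and show that this fails for general spectra. Neither work gives an estimation problem with the sparsity of an arbitrary network, or a lower bound for such problems when the model is known.

In this paper we answer the question for detectable linear time-invariant networks with positive definite local noise weights, up to absolute factors at high accuracy. The answer involves a lower bound $\mu(\theta)$ on the Hautus margin at frequency $\theta$. With separable quadratic arrival costs, the window length is governed by the \emph{maximum} $T$ of $1/\mu$. With the best recursive arrival cost, the number of variables is governed by its \emph{mean} $\tau$. We proceed in four steps, in which $\kappa$ bounds $2T$ and the normalized Kalman covariance.
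\begin{enumerate}
\item We construct a recursive arrival cost that has the sparsity of the network, and compute exactly how it differs from the Kalman arrival cost (Proposition~\ref{prop:rep}).
\item We prove that, for a fixed window, $O(\tau\log(\kappa/\epsilon))$ auxiliary copies of each local state give robust exponential stability and bring the estimates within $\epsilon$ of the centralized ones. Convex state constraints are allowed in the window. Weak coupling, local observability and normality are not assumed (Theorem~\ref{thm:upper}).
\item We prove that, for $\epsilon$ below a fixed power of $1/\kappa$, no arrival cost with the sparsity of the network does better in the worst case (Theorem~\ref{thm:lower}), and that separable quadratic ones need a window of order $T\log(1/\epsilon)$ (Theorem~\ref{thm:sep}).
\item We extend stability to Lipschitz nonlinearities under a small-gain condition, and show that the saving can vanish for time-varying models (Section~\ref{sec:nl}).
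\end{enumerate}
Unlike the scheme of \cite{liyin}, ours solves the joint problem to optimality and therefore belongs to the iterative family. We count variables, not solver iterations.

\section{Preliminaries}
\subsection{Notation}
For a real or complex vector, $|x|_M^2=x^*Mx$. For a matrix $X$, $|X|_M^2$ is the sum of this quantity over the columns. The operator norm induced by $|\cdot|_M$ is $\|\cdot\|_M$. The subscript is omitted when $M=I$. For a discount factor $\eta\in(0,1]$ and a sequence $a$ that vanishes in the far past, put
\[
[a]_{M,k}^2=\sum_{j\le k}\eta^{2(k-j)}|a_j|_M^2 .
\]
Then $[a]_{M,k-1}\le\eta^{-1}[a]_{M,k}$. By Parseval's identity, the filter $a\mapsto\sum_{l\ge0}G_la_{\cdot-l}$ has gain at most $\max_{|s|=1/\eta}\|G(s)\|_M$ in this norm, provided that $G(s)=\sum_lG_ls^l$ is analytic on $|s|\le1/\eta$.

\subsection{System description}
We consider $n$ subsystems
\begin{equation}\label{model}
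x^i_{k+1}=\sum_{l\in\mathbb I_i}A_{il}x^l_k+u^i_k+w^i_k,\qquad y^i_k=C_{ii}x^i_k+v^i_k ,\qquad i=1,\dots,n .
\end{equation}
Here $\mathbb I_i$ consists of $i$ and its neighbors in the undirected interconnection graph, and $u^i_k$ is known. For $k\ge0$, the state $x^i_k$ lies in a closed convex set $\mathbb X^i\subseteq\mathbb R^{n_i}$. The aggregated model is $x_{k+1}=Ax_k+u_k+w_k$, $y_k=Cx_k+v_k$, with $\mathbb X=\prod_i\mathbb X^i$. Positive definite local noise weights $Q_i$ and $R_i$ are normalized to identity matrices by rescaling $x^i$ and $y^i$. All statements refer to these coordinates.

Let $\bar x_0$ be the initial guess. We set all signals to zero at negative times, except for $u_{-1}=\bar x_0$ and $w_{-1}=x_0-\bar x_0$. Then \eqref{model} holds for every integer $k$. The unknown signals, including the initial error, are collected in $\omega_k=\mathrm{col}\{w_{k-1},v_k\}$.

\subsection{Centralized moving horizon estimation}
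Let $(A,C)$ be detectable, and let $P\succeq I$ be the stabilizing solution of
\[
P=I+A(P^{-1}+C\tp C)^{-1}A\tp .
\]
Put $S=P^{-1}$, $\Omega=S+C\tp C$ and $L=\Omega^{-1}C\tp$, so that $\Omega^{-1}$ is the error covariance of the Kalman filter. The Kalman predictor vanishes at negative times and satisfies
\begin{equation}\label{kalman}
\bar x_{k+1}=A\bar x_k+u_k+AL\nu_k,\qquad \nu_k=y_k-C\bar x_k .
\end{equation}
Fix a window length $N\ge0$ and write $t=k-N$. Given an arrival cost $V_t$, the estimator solves
\begin{equation}\label{mhe}
\min_{\hat x_t,\dots,\hat x_k}\ V_t(\hat x_t)+\sum_{j=t}^{k-1}|\hat x_{j+1}-A\hat x_j-u_j|^2+\sum_{j=t}^k|y_j-C\hat x_j|^2
\quad\text{s.t. }\hat x_j\in\mathbb X\text{ for }j\ge0 .
\end{equation}
We denote the solution by $\hat x_{j|k}$ and the current estimate by $\hat x_k=\hat x_{k|k}$.

The \emph{centralized estimator} uses the Kalman arrival cost $|x-\bar x_t|_S^2$, and its estimates are written $x^c_{j|k}$ and $x^c_k$. Without constraints it coincides with the Kalman filter. As in \cite{liyin}, the arrival cost is that of the unconstrained problem, and constraints act inside the window.

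\subsection{Problem formulation}
The Hautus margin of $(A,C)$ is the even, $1$-Lipschitz function
\[
\sigma(\theta)=\min_{|\xi|=1}\big(|(e^{\ii\theta}I-A)\xi|^2+|C\xi|^2\big)^{1/2}.
\]
\begin{definition}
A \emph{profile} is an even, $2\pi$-periodic, $\frac14$-Lipschitz function $\mu$ with $0<\mu\le\frac14$. We write
\[
\mu_0=\min_\theta\mu(\theta),\qquad T=\frac1{\mu_0},\qquad \tau=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{\mu(\theta)} .
\]
For $\kappa\ge2T$, the class $\cN(\mu,\kappa)$ consists of all detectable networks \eqref{model}, of any size, with $\sigma\ge\mu$ and $\|P\|\le\kappa$.
\end{definition}
Note that $4\le\tau\le T\le\kappa/2$, and that $|x|_S\le|x|\le\sqrt\kappa\,|x|_S$ in this class. Every detectable network belongs to the class with $\mu=\frac14\min\{\sigma,1\}$ and $\kappa=16\|P\|$; see Proposition~\ref{prop:app}.

\begin{definition}\label{def:struct}
An arrival cost is \emph{structured of size $m$} if
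\[
V_t(x)=\min_{X^1,\dots,X^n}\ \sum_{i=1}^nV^i_t\big((x^l,X^l)_{l\in\mathbb I_i}\big),\qquad X^l\in\mathbb R^{n_l\times m}.
\]
The functions $V^i_t$ may depend in any way on the whole model and on all data received before time $k$. We require that \eqref{mhe}, as a problem in the window states and the $X^l$, has a unique minimizer that is continuous in $y_k$. This holds, for example, if the problem is strongly convex.
\end{definition}
With such an arrival cost, estimator $i$ owns $(m+N+1)n_i$ variables, and each term of the objective involves one subsystem and its neighbors.

\begin{definition}
An estimator is \emph{$\epsilon$-accurate} if, for all inputs, all disturbances that keep the state in $\mathbb X$, and all $k\geq 0$,
\[
\sum_{j=0}^k|\hat x_j-x^c_j|_\Omega^2\le\epsilon^2\sum_{j=0}^k|\omega_j|^2 .
\]
\end{definition}
We seek the least $m+N+1$ that gives $\epsilon$-accuracy throughout $\cN(\mu,\kappa)$.

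\section{Distributed moving horizon estimation for linear systems}
In this section we construct the arrival cost and analyze the resulting estimator. The network is assumed to belong to $\cN(\mu,\kappa)$. We use the matrices
\[
\Psi=\Omega^{-1}A\tp S,\qquad\Phi=A-ALC,\qquad H=\Omega+A\tp A,\qquad\Sigma=I+CPC\tp .
\]
Two lemmas are needed first. One is the usual completion of squares. The other converts the Hautus margin into a resolvent bound for $\Psi$.

\begin{lemma}\label{lem:square}
For all $x$, $\xi$ and $\nu$,
\begin{equation}\label{square}
|x-A\xi+AL\nu|^2+|\nu-C\xi|^2+|\xi|_S^2=|x|_S^2+|\nu|_{\Sigma^{-1}}^2+|\xi-\Psi x-L\nu|_H^2 .
\end{equation}
Moreover, $I-A\Psi=S$, $|L\nu|_S\le|\nu|_{\Sigma^{-1}}$, and
\begin{equation}\label{energy}
|x|_S^2-|\Psi x|_S^2=|Sx|^2+|C\Psi x|^2,\qquad\|\Phi\|_S=\|\Psi\|_S\le1-\frac1{2\kappa}.
\end{equation}
\end{lemma}
\begin{proof}
With $\xi'=\xi-L\nu$, completing the square gives $|\nu-C\xi|^2+|\xi|_S^2=|\nu|^2_{\Sigma^{-1}}+|\xi'|_\Omega^2$. Taking $\xi'=0$ bounds $|L\nu|_S$. The Riccati equation gives $A\Psi=(P-I)S=I-S$ and $H\Psi=A\tp$. Hence
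\[
|x-A\xi'|^2+|\xi'|_\Omega^2=|x|_S^2+|\xi'-\Psi x|_H^2,
\]
and \eqref{square} follows. The choice $\nu=0$, $\xi=\Psi x$ gives the identity in \eqref{energy}. The bound on $\Psi$ follows from $|Sx|^2\ge|x|_S^2/\kappa$. Finally, $\Phi=A\Omega^{-1}S=S^{-1}\Psi\tp S$ is the adjoint of $\Psi$ in the inner product defined by $S$.
\end{proof}

\begin{lemma}\label{lem:res}
If $\lambda=(1-a)e^{\ii\theta}$ with $0\le a\le\mu(\theta)/5$, then $\lambda I-\Psi$ is invertible and
\[
\|(\lambda I-\Psi)^{-1}\|_S\le20\sqrt\kappa/\mu(\theta).
\]
\end{lemma}
\begin{proof}
Write $\mu=\mu(\theta)$. If the claim fails, there is an $x$ with $|x|_S=1$ such that $\xi=\Psi x$ and $f=\xi-\lambda x$ satisfy $|f|_S\le\mu/(20\sqrt\kappa)$. In particular $|f|\le\mu/20$, and
\[
|\xi|_S\ge|x^*S\xi|\ge1-a-|f|_S\ge1-\mu/4\ge15/16 .
\]
Let $D^2=|Sx|^2+|C\xi|^2$. By \eqref{energy} and the Cauchy--Schwarz inequality,
\begin{equation}\label{res1}
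D^2=1-|\xi|_S^2\le\mu/2,\qquad D\,|\xi|\ge|x^*S\xi|\ge15/16 .
\end{equation}
From $A\xi=x-Sx$ and $x=(\xi-f)/\lambda$ we get
\[
(e^{-\ii\theta}I-A)\xi=Sx+e^{-\ii\theta}\,\frac{f-a\xi}{1-a}.
\]
Since $\sigma(-\theta)\ge\mu$ and $1-a\ge19/20$, this gives $\mu|\xi|\le D+\frac1{19}\mu+\frac4{19}\mu|\xi|$. Multiplying by $D\le1$ and using \eqref{res1}, we obtain $\frac{15}{19}\cdot\frac{15}{16}\,\mu\le\frac12\mu+\frac1{19}\mu$. This is false.
\end{proof}

\subsection{Recursive arrival costs}
Let $B(s)=\sum_{j\ge1}b_js^j$ be a Blaschke product of degree $m$ with real coefficients and $B(0)=0$. If $s$ is read as the unit delay, $B$ is a stable all-pass filter. Every such filter has an orthogonal realization \cite{heuberger95}. That is, there are $F\in\mathbb R^{m\times m}$ with spectral radius below one and $g,h\in\mathbb R^m$ such that
\begin{equation}\label{orth}
\begin{bmatrix}F&g\\h\tp&0\end{bmatrix}\text{ is orthogonal},\qquad b_{j+1}=h\tp F^jg\quad(j\geq0).
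\end{equation}
For a vector signal $a$, define the matrix $\cF_ta=\sum_{l\ge0}a_{t-1-l}(F^lg)\tp$. It obeys the recursion
\begin{equation}\label{rec}
\cF_{t+1}a=(\cF_ta)F\tp+a_tg\tp .
\end{equation}
Let $z_t=\hat x_{t|t+N}$ be the estimate that leaves the window, with $z_t=0$ for $t<-N$. The proposed arrival cost is $V_t(x)=\min_X\sum_iV^i_t$, where
\begin{equation}\label{arrival}
V^i_t=\Big|X^iF\tp+x^ig\tp-\sum_{l\in\mathbb I_i}A_{il}X^l-\cF_tu^i\Big|^2+\big|\cF_ty^i-C_{ii}X^i\big|^2+\big|(X^i-\cF_tz^i)h\big|^2 .
\end{equation}

The variable $X^i$ estimates $\cF_tx^i$. A scalar filter commutes with $A$ and $C$, so the filtered signals obey the same sparse model as the original ones. The first two terms of \eqref{arrival} are the residuals of this model. The last term is a separable prior on the output of the filter. For $B(s)=s^m$, the columns of $X$ are the $m$ preceding states, and \eqref{arrival} merely lengthens the window. Algorithm~\ref{alg} summarizes the estimator.

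\begin{algorithm}[t]
\caption{DMHE with the recursive arrival cost}\label{alg}
At time $k\ge0$, with $t=k-N$, estimator $i$ proceeds as follows.
\begin{enumerate}
\item Read $y^i_k$.
\item Together with the neighbors, solve \eqref{mhe} with the arrival cost \eqref{arrival}. The local variables are $X^i$ and $\hat x^i_t,\dots,\hat x^i_k$.
\item Report $\hat x^i_{k|k}$ and set $z^i_t=\hat x^i_{t|k}$.
\item Update $\cF_tu^i$, $\cF_ty^i$ and $\cF_tz^i$ by \eqref{rec}.
\end{enumerate}
\end{algorithm}

The next proposition shows that the difference from the Kalman arrival cost depends on $x$ only through $B(\Psi)x$.

\begin{proposition}\label{prop:rep}
There are matrices $M$ and $J$, independent of time and data, with $0\preceq M\preceq I$ and $\|J\|\le2$, such that
\begin{equation}\label{rep}
V_t(x)=|x-\bar x_t|_S^2+\varphi_t\big(B(\Psi)(x-\bar x_t)+\zeta_t\big)+\mathrm{const}.
\end{equation}
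Here $\varphi_t(a)=|a|_M^2-2a\tp Jd_t$, the constant does not depend on $x$, and
\[
d_t=\sum_{j\ge1}b_j(z_{t-j}-\bar x_{t-j}),\qquad\zeta_t=\sum_{j,l\ge0}b_{j+l+1}\Psi^jL\nu_{t-1-l}.
\]
For each $x$, the minimizing $X$ is unique.
\end{proposition}
\begin{proof}
Stack the $X^i$ into $X$, and put
\[
e=x-\bar x_t,\qquad E=X-\cF_t\bar x,\qquad E^+=EF\tp+eg\tp,\qquad Y=\cF_t\nu .
\]
Filtering \eqref{kalman} gives $\cF_{t+1}\bar x=A\cF_t\bar x+\cF_tu+ALY$ and $\cF_ty=C\cF_t\bar x+Y$. Hence
\[
\sum_iV^i_t=|E^+-AE+ALY|^2+|Y-CE|^2+|Eh-d_t|^2 .
\]
Orthogonality in \eqref{orth} gives $|E^+|_S^2+|Eh|_S^2=|E|_S^2+|e|_S^2$. We apply \eqref{square} to each column of $(E^+,E,Y)$, add the results, and use this equality. With $\mathcal LE=E-\Psi EF\tp$, we obtain
\begin{equation}\label{key}
|E^+-AE+ALY|^2+|Y-CE|^2+|Eh|_S^2=|e|_S^2+|Y|^2_{\Sigma^{-1}}+|\mathcal LE-\Psi eg\tp-LY|_H^2 .
\end{equation}
The map $\mathcal L$ is invertible because $\Psi$ and $F$ have spectral radius below one. The last term of \eqref{key} vanishes at
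\[
E_*=\sum_{j\ge0}\Psi^j(\Psi eg\tp+LY)(F\tp)^j,\qquad\text{for which}\qquad E_*h=B(\Psi)e+\zeta_t=:a .
\]
Write $E=E_*+E'$. Up to a constant,
\[
\sum_iV^i_t=|e|_S^2+|\mathcal LE'|_H^2+|a+E'h|^2_{I-S}-2d_t\tp(a+E'h).
\]
Since $S\preceq I$, this is strictly convex in $E'$.

Define the symmetric matrix $W$ by $|\xi|_W^2=\min\{|\mathcal LE'|_H^2:E'h=\xi\}$. Identity \eqref{key} with $e=0$ and $Y=0$ shows that $W\succeq S$. Therefore $\Theta=(W+I-S)^{-1}\preceq I$. Minimizing over $\xi=E'h$ gives \eqref{rep} with
\[
M=(I-S)-(I-S)\Theta(I-S),\qquad J=I-(I-S)\Theta .
\]
Clearly $M\preceq I$ and $\|J\|\le2$. Also $M\succeq0$, because $|a|_M^2=\min_\xi\{|\xi|_W^2+|a+\xi|^2_{I-S}\}$.
\end{proof}

It follows that Step 2 of Algorithm~\ref{alg} minimizes a strongly convex quadratic function over a product of local convex sets. The projected gradient method, for instance, solves this problem using only messages between neighbors.

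\subsection{Choice of the filter}
For an integer $q\ge1$, the \emph{$q$ nodes} of $\mu$ are the angles $\theta_0,\dots,\theta_{q-1}$ defined by
\begin{equation}\label{nodes}
\int_0^{\theta_j}\frac{d\theta}{\mu(\theta)}=\frac{2\pi\tau j}q .
\end{equation}
They are dense where the margin is small, and they are symmetric under $\theta\mapsto-\theta$ modulo $2\pi$. We call $\int d\theta/\mu$ the \emph{$\mu$-length} of an arc. Since $|\mu'|\le\frac14$, the values of $\mu$ on an arc of $\mu$-length $\ell$ differ by a factor of at most $e^{\ell/4}$.

Let $\gamma(\theta)=(1-\mu(\theta)/5)e^{\ii\theta}$ and $q=\lceil12\pi\tau\rceil$. For an integer $p\ge1$, take
\begin{equation}\label{filter}
B(s)=s\prod_{j=0}^{q-1}\left(\frac{s-\gamma(\theta_j)}{1-\overline{\gamma(\theta_j)}\,s}\right)^p .
\end{equation}
This filter is real, depends only on $\mu$ and $p$, and has degree $m=1+pq\le39\tau p$.

\begin{lemma}\label{lem:beta}
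The filter \eqref{filter} satisfies $\|B(\Psi)\|_S\le11\kappa^{3/2}2^{-p}$. So does $B(s)=s^m$ with $m\ge5Tp$.
\end{lemma}
\begin{proof}
Every $\theta$ is within $\mu$-length $1/12$ of a node $\theta_j$, and $|\gamma'|\le1.01$. Hence
\[
|\gamma(\theta)-\gamma(\theta_j)|\le1.01\,e^{1/48}\,\frac{\mu(\theta)}{12}\le\frac{\mu(\theta)}{10},\qquad
|1-\overline{\gamma(\theta_j)}\gamma(\theta)|\ge1-|\gamma(\theta)|=\frac{\mu(\theta)}5 .
\]
The other factors have modulus at most one, so $|B|\le2^{-p}$ on the curve $\gamma$. The same holds for $s^m$, since $|\gamma|\le1-1/(5T)$. By \eqref{energy} and Lemma~\ref{lem:res}, the curve encloses the spectrum of $\Psi$. Cauchy's formula gives
\[
\|B(\Psi)\|_S\le\frac{1.01\cdot2^{-p}}{2\pi}\int_0^{2\pi}\frac{20\sqrt\kappa}{\mu(\theta)}\,d\theta\le21\sqrt\kappa\,\tau\,2^{-p}.
\]
Finally, $\tau\le\kappa/2$.
\end{proof}

\subsection{Stability and accuracy analysis}
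\begin{theorem}\label{thm:upper}
Let $\mu$ be a profile, $\kappa\ge2T$, $N\ge0$ and $0<\epsilon\le1$. Run Algorithm~\ref{alg} with the filter \eqref{filter} and
\[
p=\big\lceil\log_2\big(\kappa^8\sqrt{N+1}/\epsilon\big)\big\rceil,\qquad\text{so that}\qquad m\le39\tau p .
\]
There is an $\eta_0<1$, depending only on $\mu,\kappa,N,\epsilon$, such that the following holds for every network in $\cN(\mu,\kappa)$, every input, every trajectory that respects the constraints, every $\eta\in[\eta_0,1]$ and every $k\ge0$.
\begin{enumerate}
\item[(a)] The matrix $\tilde S$ of the quadratic part of $V_t$ satisfies $S\preceq\tilde S\preceq(1+\epsilon^2)S$.
\item[(b)] $[\hat x-x^c]_{\Omega,k}\le\epsilon\,[\omega]_k$. Taking $\eta=1$, the estimator is $\epsilon$-accurate.
\item[(c)] $|\hat x_k-x_k|_\Omega\le10\kappa\sqrt{N+1}\,[\omega]_k$. Taking $\eta=\eta_0$, the estimator is robustly globally exponentially stable.
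\end{enumerate}
Furthermore, without constraints and under uncorrelated white noises of unit covariance, the steady-state error covariance is at most $(1+\epsilon^2)\Omega^{-1}$.
\end{theorem}
\begin{proof}
Put $\beta=\|B(\Psi)\|_S$. Since $\kappa\ge8$, we have $130\cdot11\le\kappa^{7/2}$. Lemma~\ref{lem:beta} therefore gives
\begin{equation}\label{betasmall}
130\,\kappa^3\sqrt{N+1}\,\beta\le\epsilon .
\end{equation}
Choose $\eta_0<1$ so close to one that $B$ is analytic with $|B|\le2$ on $|s|\le1/\eta_0$, and
\[
\eta_0^{-(N+2)}\le2,\qquad\eta_0^{-1}\Big(1-\frac1{2\kappa}\Big)\le1-\frac1{4\kappa}.
\]
Fix $k$, and write $t=k-N$ and $D=[\omega]_k$.

\emph{Step 1: the Kalman predictor.} Let $\tilde x=x-\bar x$ and $\omega'_j=\mathrm{col}\{w_{j-1},v_{j-1}\}$. For $j\in\{t-1,t\}$ we have $[\omega']_j\le2D$. The prediction error obeys
\[
\tilde x_j=\Phi\tilde x_{j-1}+w_{j-1}-ALv_{j-1}.
\]
By \eqref{square} with $\xi=0$, we have $|w-ALv|_S^2\le|w|^2+|v|^2$. Together with \eqref{energy}, this gives
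\begin{equation}\label{s1}
[\tilde x]_{S,j}\le4\kappa[\omega']_j\le8\kappa D,\qquad j\in\{t-1,t\}.
\end{equation}
Applying Lemma~\ref{lem:square} to $(\tilde x_{j+1},\tilde x_j,\nu_j)$ gives $|L\nu_j|_S^2\le|\tilde x_j|_S^2+|\omega'_{j+1}|^2$ for all $j$. Hence $[L\nu]_{S,t-1}\le9\kappa D$. The transfer function from $L\nu_{\cdot-1}$ to $\zeta$ is
\[
\sum_{j,l\ge0}b_{j+l+1}\Psi^js^l=\big(B(s)I-B(\Psi)\big)(sI-\Psi)^{-1}.
\]
It is analytic on $|s|\le1/\eta$, since the singularities at the eigenvalues of $\Psi$ are removable. On $|s|=1/\eta$ its norm is at most $3\cdot2\kappa$. Therefore
\begin{equation}\label{s2}
[\zeta]_{S,t}\le54\kappa^2D .
\end{equation}

\emph{Step 2: the centralized estimator.} Let $\bx_j$, $\bx^c_j$ and $\hat\bx_j$ be the true, centralized and proposed trajectories on the window ending at time $j$. The quadratic part of the centralized objective is
\[
|(\xi_0,\dots,\xi_N)|_\cH^2=|\xi_0|_S^2+\sum_{l=0}^{N-1}|\xi_{l+1}-A\xi_l|^2+\sum_{l=0}^N|C\xi_l|^2 .
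\]
This form is positive definite and dominates $|\xi_0|_S^2$. By repeated use of \eqref{square} with $\nu=0$, it also dominates $|\xi_N|_\Omega^2$. The true trajectory is feasible, the feasible set is convex, and the optimal value is nonnegative. So $|\bx^c_j-\bx_j|_\cH^2$ is at most the cost of the true trajectory, which is at most $|\tilde x_{j-N}|_S^2+\sum_{l=0}^N|\omega_{j-l}|^2$. Consequently
\begin{equation}\label{s3}
[\bx^c-\bx]_{\cH,k}\le\big(64\kappa^2+4(N+1)\big)^{1/2}D\le9\kappa\sqrt{N+1}\,D .
\end{equation}
For $e_j=x^c_{j|j+N}-\bar x_j$, the bounds \eqref{s1} and \eqref{s3} give
\begin{equation}\label{s4}
[e]_{S,t}\le17\kappa\sqrt{N+1}\,D .
\end{equation}

\emph{Step 3: comparison.} Put $\delta_j=\hat\bx_j-\bx^c_j$ and $\Delta=[\delta]_{\cH,k}$. The latter is finite because $\delta_j=0$ for $j<0$. By \eqref{rep}, the proposed objective at time $j$ is the centralized one plus a convex quadratic function $f$ of the first state in the window. Adding the two first-order optimality conditions, and then using the convexity of $f$, we get
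\[
2|\delta_j|_\cH^2\le-\langle\nabla f(\hat\bx_j),\delta_j\rangle\le-\langle\nabla f(\bx^c_j),\delta_j\rangle .
\]
If $\xi$ is the first block of $\delta_j$, the last expression equals
\[
-2\big\langle M(B(\Psi)e_{j-N}+\zeta_{j-N})-Jd_{j-N},\,B(\Psi)\xi\big\rangle .
\]
Using $|\cdot|\le\sqrt\kappa\,|\cdot|_S$, $|\xi|_S\le|\delta_j|_\cH$ and $\beta\le1$, we find
\[
|\delta_j|_\cH\le\kappa\beta\big(|e_{j-N}|_S+|\zeta_{j-N}|_S+2|d_{j-N}|_S\big).
\]
The vector $z_j-\bar x_j$ is $e_j$ plus the first block of $\delta_{j+N}$, so $[d]_{S,t}\le2([e]_{S,t}+\Delta)$. With \eqref{s2}, \eqref{s4} and $\kappa\geq8$, this yields
\[
\Delta\le\kappa\beta\big(5[e]_{S,t}+[\zeta]_{S,t}+4\Delta\big)\le65\kappa^3\sqrt{N+1}\,\beta D+4\kappa\beta\Delta .
\]
By \eqref{betasmall}, $4\kappa\beta\le\frac12$, and hence $\Delta\le\epsilon D$. This proves (b). Adding \eqref{s3} proves (c). Part (a) follows from $\tilde S=S+B(\Psi)\tp MB(\Psi)\preceq(1+\kappa\beta^2)S$.

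Without constraints, $\omega\mapsto\Omega^{1/2}(\hat x-x^c)$ is a stable linear time-invariant map. By (b) its $H_\infty$ norm is at most $\epsilon$, so $\hat x-x^c$ has steady-state covariance at most $\epsilon^2\Omega^{-1}$. It is a linear function of the data and is therefore uncorrelated, in steady state, with the Kalman error. The two covariances add.
\end{proof}

\section{Lower bounds on the size of the arrival cost}
In this section there are no state constraints. We test an estimator with $u=0$, $w=0$ and measurement noise that vanishes except at one time $k$, where it equals a unit vector $v$. Then $x^c_k=Lv$, and $\epsilon$-accuracy implies
\begin{equation}\label{test}
|\hat x_k-Lv|\le\sqrt\kappa\,\epsilon .
\end{equation}
We identify $\mathbb R^2$ with $\mathbb C$. The \emph{oscillator at angle $\vartheta$} is the subsystem
\[
a_{k+1}=e^{\ii\vartheta}a_k+w_k,\qquad y_k=4\mu(\vartheta)a_k+v_k .
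\]
We first record two lemmas about oscillators.

\begin{lemma}\label{lem:osc}
The Hautus margin of an oscillator is at least $2\mu$. Its Kalman predictor has a pole $\varrho e^{\ii\vartheta}$ and error variance $1/(1-\varrho)$, where $\varrho\ge\frac13$ and $2\mu(\vartheta)\le1-\varrho\le4\mu(\vartheta)$.
\end{lemma}
\begin{proof}
Let $c=4\mu(\vartheta)\le1$, and let $d$ be the arc distance from $\theta$ to $\{\vartheta,-\vartheta\}$. Then
\[
4\mu(\theta)^2\le\Big(\frac c2+\frac d2\Big)^2\le c^2+\frac{d^2}3\le c^2+\frac{4d^2}{\pi^2}\le\sigma(\theta)^2 .
\]
With $\varrho=1/(1+c^2P)$, the scalar Riccati equation reads $P=1+\varrho P$. Thus $P=1/(1-\varrho)$ and $1-\varrho=c\sqrt\varrho$. Since $c\le1$, the stated bounds follow.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $q\ge2\pi\tau$, and let $\lambda_j=\varrho_je^{\ii\theta_j}$ be the poles of Lemma~\ref{lem:osc} at the $q$ nodes of $\mu$. The matrix $G=[1/(1-\lambda_j\bar\lambda_l)]$ satisfies $G\succeq q^{-1}e^{-c_1q/\tau}I$, where $c_1>0$ is an absolute constant.
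\end{lemma}
\begin{proof}
The matrix $G$ is a Gram matrix, and Cauchy's determinant formula gives
\[
(G^{-1})_{jj}=(1-\varrho_j^2)\prod_{l\ne j}\pi_{jl},\qquad
\pi_{jl}=\frac{|1-\lambda_j\bar\lambda_l|^2}{|\lambda_j-\lambda_l|^2}=1+\frac{(1-\varrho_j^2)(1-\varrho_l^2)}{|\lambda_j-\lambda_l|^2}.
\]
Fix $j$, put $\bar\mu=\mu(\theta_j)$, and let $d(\theta)$ be the arc distance from $\theta$ to $\theta_j$. We have $|\lambda_j-\lambda_l|^2\ge\varrho_j\varrho_l\cdot4d(\theta_l)^2/\pi^2$. By Lemma~\ref{lem:osc},
\[
\pi_{jl}\le1+1500\,\bar\mu\,\mu(\theta_l)/d(\theta_l)^2 .
\]
To each $l\ne j$ assign the arc from $\theta_l$ to the next node on a shortest path towards $\theta_j$. These arcs have disjoint interiors and $\mu$-length $2\pi\tau/q\le1$. On the arc of $l$ we have $\mu(\theta_l)\le\frac43\mu(\theta)$ and $d(\theta)\le d(\theta_l)$. Hence
\[
\sum_{l\ne j}\log\pi_{jl}\le\frac q{2\pi\tau}\int_0^{2\pi}\log\Big(1+\frac{2000\,\bar\mu\,\mu(\theta)}{d(\theta)^2}\Big)\frac{d\theta}{\mu(\theta)} .
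\]
Where $d\le\bar\mu$, we have $\frac34\bar\mu\le\mu\le\frac54\bar\mu$, and the contribution to the integral is at most $\frac83\int_0^1\log(1+2500/s^2)\,ds$. Where $d>\bar\mu$, the integrand is at most $2000\bar\mu/d^2$, and the contribution is at most $4000$. Therefore $\operatorname{tr}G^{-1}\le qe^{c_1q/\tau}$.
\end{proof}

\subsection{General structured arrival costs}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c\ge1$ with the following property. For every profile $\mu$, every $\kappa\ge2T$ and every integer $r\ge0$, the class $\cN(\mu,\kappa)$ contains a network of two-dimensional subsystems on a tree of maximum degree three, whose root separates two halves $+$ and $-$, such that:
\begin{enumerate}
\item[(a)] If an estimator is $\epsilon$-accurate, and its estimate of the $+$ half at time $k$ depends on the time-$k$ measurements of the $-$ half only through $r$ continuous real-valued functions, then
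\begin{equation}\label{lb}
\epsilon\ge\kappa^{-c}e^{-cr/\tau}.
\end{equation}
\item[(b)] Inequality \eqref{lb} holds for every $\epsilon$-accurate estimator \eqref{mhe} with a structured arrival cost of size $m$ and $4(m+N+1)\le r$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the network.} Let $q$ be the least power of two with $q\ge\max\{r,2\pi\tau\}$, and write $2q=2^D$. Take a complete binary tree of depth $D$. Its vertices are unmeasured \emph{relays}. The root obeys $\xi_{k+1}=w_k$, and every other relay obeys $\xi_{k+1}=\frac14\xi^{\rm parent}_k+w_k$. Each half has $q$ deepest relays. Attach to them, one each, the oscillators at the $q$ nodes of $\mu$. Each oscillator receives the additional input $\alpha\xi_k$ from its relay, where
\[
\alpha^2=\frac{\mu_0^2\chi}9,\qquad\chi=\frac{e^{-c_1q/\tau}}{9q(2q)^4}.
\]

The state matrix of the relays has norm $\sqrt2/4<0.36$. Their margin is therefore at least $0.64\ge2\mu$. The coupling to the oscillators has norm $\alpha\le\mu_0$, so Lemma~\ref{lem:osc} gives $\sigma\ge2\mu-\mu_0\ge\mu$.

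To compute with $P$ and $\Omega^{-1}$, take the noises to be independent standard complex Gaussian variables. The stationary relay process has spectral density at most $0.64^{-2}I$. So any finite collection of its values has covariance at most $3I$. Consider the stable predictor that estimates the relays by zero and runs the predictor of Lemma~\ref{lem:osc} on each oscillator. Its error covariance has norm at most $3$ on the relays, and at most $T/2+3\alpha^2/(2\mu_0)\le T/2+1$ on the oscillators. Hence the network is detectable, and optimality of the Kalman predictor gives $\|P\|\le T/2+4\le2T$. Thus the network is in $\cN(\mu,\kappa)$.

\emph{Step 2: the Kalman gain between the halves.} Start the relays in their stationary distribution. Start the oscillators independently, with the variances of Lemma~\ref{lem:osc}. Let $a^\pm_k\in\mathbb C^q$ be the oscillator states in the two halves. Let $\Xi=(\Xi^+,\Xi^-)$ collect the deepest relay states at times $0,\dots,k-1$, with covariance $Z\preceq3I$. Write $y$ for all measurements up to time $k$.

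Given $\Xi$, the oscillators with their measurements are independent, and each has a stationary scalar Kalman filter. Therefore $\mathbb E[a^\pm_k\mid y,\Xi]$ equals $\mathcal T\Xi^\pm$ plus a function of $y$. Row $j$ of $\mathcal T$ gives the weight $\alpha\varrho_j\lambda_j^l$ to the state of relay $j$ at time $k-1-l$. The rows have disjoint supports, so $\|\mathcal T\|^2\le\alpha^2/(2\mu_0)$. By the law of total covariance,
\begin{equation}\label{cov}
\operatorname{Cov}(a^+_k,a^-_k\mid y)=\mathcal T\operatorname{Cov}(\Xi^+,\Xi^-\mid y)\,\mathcal T^* .
\end{equation}
Revealing all oscillator states in addition to $y$ amounts to observing $\alpha\Xi$ in unit noise. Hence
\[
Z\succeq\operatorname{Cov}(\Xi\mid y)\succeq(Z^{-1}+\alpha^2I)^{-1}\succeq Z-9\alpha^2I .
\]
Two deepest relays in different halves share only the noise of the root. Their unconditional covariance is $16^{-D}=(2q)^{-4}$ at equal times and zero otherwise.

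As $k\to\infty$, the filtering covariance converges to $\Omega^{-1}$. By \eqref{cov}, its block between the two sets of oscillators is
\[
(\Omega^{-1})_{+-}=\alpha^2(2q)^{-4}\operatorname{diag}(\varrho_j)\,G\operatorname{diag}(\varrho_j)+\mathcal E,\qquad
\|\mathcal E\|\le\frac{9\alpha^4}{2\mu_0}\le\frac{\alpha^2\chi}2 .
\]
By Lemmas~\ref{lem:osc} and \ref{lem:gram}, the first term is at least $\alpha^2\chi I$. The corresponding block of the Kalman gain is $L_{+-}=(\Omega^{-1})_{+-}\operatorname{diag}(4\mu(\theta_j))$. Thus
\begin{equation}\label{gain}
|L_{+-}v|\ge2\mu_0\alpha^2\chi\,|v|\ge\tfrac15\mu_0^3\chi^2|v|\qquad\text{for all }v\in\mathbb C^q .
\end{equation}

\emph{Step 3: proof of (a).} We use the Borsuk--Ulam theorem as in the theory of nonlinear widths \cite{devore89}. Apply the test \eqref{test} with $v$ supported on the $-$ oscillators. The $r$ functions map the unit sphere of $\mathbb R^{2q}$ continuously into $\mathbb R^r$, and $r<2q$. So they agree at some pair $v,-v$. The estimates of $a^+_k$ for these two data coincide, whereas the Kalman estimates are $\pm L_{+-}v$. By \eqref{test} and \eqref{gain},
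\[
\sqrt\kappa\,\epsilon\ge\tfrac15\mu_0^3\chi^2 .
\]
Now use $\mu_0\ge2/\kappa$, $q\le\tau e^{q/\tau}\le\kappa e^{q/\tau}$ and $q/\tau\le2r/\tau+4\pi$. Since $\kappa\ge8$, numerical factors can be absorbed into a power of $\kappa$. This gives \eqref{lb}.

\emph{Step 4: proof of (b).} Consider the $4(m+N+1)$ variables owned by the root and by its child in the $-$ half. Their optimal values are continuous in $y_k$. Once they are fixed, the objective splits into a function of the $+$ variables and a function of the remaining variables. The first function does not involve the time-$k$ measurements of the $-$ half. By uniqueness of the minimizer, the $+$ estimates depend on these measurements only through the fixed variables. So (a) applies.
\end{proof}

\begin{remark}
On this network, an estimator that uses current measurements only from adjacent subsystems satisfies the hypothesis of (a). It therefore cannot be made arbitrarily accurate by any choice of window or arrival cost. This is why Algorithm~\ref{alg} solves the joint problem.
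\end{remark}

\subsection{Separable quadratic arrival costs}
We now consider arrival costs of the customary form $\sum_i|x^i-\check x^i|^2_{S^i}$ with $S^i\succeq0$. The weights and the centers $\check x^i$ may be produced by any recursion, even a centralized one, from the data received before time $k$.

\begin{theorem}\label{thm:sep}
For every profile $\mu$ and every $\kappa\ge2T$, the class $\cN(\mu,\kappa)$ contains a network of two subsystems on which every $\epsilon$-accurate estimator \eqref{mhe} with $N\ge1$ and a separable quadratic arrival cost satisfies
\[
\epsilon\ge\kappa^{-3}e^{-56N/T}.
\]
If $\mu$ attains its minimum at zero, the state matrix can be taken symmetric.
\end{theorem}
\begin{proof}
Choose $\vartheta$ with $\mu(\vartheta)=\mu_0$. Put $c=4\mu_0$ and
\[
A=e^{\ii\vartheta}\begin{bmatrix}1&\mu_0\\\mu_0&1\end{bmatrix},\qquad C=cI .
\]
By Lemma~\ref{lem:osc}, $\sigma\ge2\mu-\mu_0\ge\mu$. The Riccati equation decouples along the vectors $(1,\pm1)$. The eigenvalues of $S$ are $cs_\pm$, where $s_\pm>0$ solve
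\[
\frac1{s_\pm}-s_\pm=\frac{(1\pm\mu_0)^2+c^2-1}c\in[-2,2].
\]
Thus $\sqrt2-1\le s_\pm\le\sqrt2+1$, and $\mu_0I\preceq S\preceq10\mu_0I$. In particular, the network is in the class. Subtracting the two equations gives $(s_--s_+)(1+1/(s_+s_-))=1$, so $s_--s_+\ge1/7$. The off-diagonal block of $S$ therefore has norm at least $c/14\ge\mu_0/4$.

We now use real coordinates. Let $S_0$ be the block diagonal weight of the arrival cost in the test \eqref{test}. We have shown that $\|S_0-S\|\ge\mu_0/4$. Eliminating the window states one at a time gives the weights
\[
S_{j+1}=\big(I+A(S_j+c^2I)^{-1}A\tp\big)^{-1}\prec I .
\]
Equivalently, $S_j+c^2I=A\tp[(I-S_{j+1})^{-1}-I]A$. The matrix $S$ satisfies the same equation, so
\begin{equation}\label{back}
S_j-S=A\tp(I-S_{j+1})^{-1}(S_{j+1}-S)(I-S)^{-1}A .
\end{equation}
We have $\|A\|\le1+\mu_0$ and
\[
\|(I-S)^{-1}\|\le1+\|A^{-1}\|^2\,\|S+c^2I\|\le1+25\mu_0 .
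\]
If $\|S_{j+1}-S\|\le\mu_0/4$, a Neumann series gives $\|(I-S_{j+1})^{-1}\|\le(1+25\mu_0)(1+4\mu_0)$. In that case \eqref{back} gives $\|S_j-S\|\le e^{56\mu_0}\|S_{j+1}-S\|$. It follows that
\[
\|S_N-S\|\ge\tfrac14\mu_0e^{-56N/T},
\]
since otherwise backward induction would give $\|S_0-S\|<\mu_0/4$.

The estimate $\hat x_k$ is affine in $y_k$ with gain $c(S_N+c^2I)^{-1}$, while $L=c(S+c^2I)^{-1}$. Both $S_N+c^2I$ and $S+c^2I$ have norm at most two, so the gains differ in norm by at least $c\|S_N-S\|/4$. Testing with $v$ and $-v$ in \eqref{test} gives $\sqrt\kappa\,\epsilon\ge\frac14\mu_0^2e^{-56N/T}$. Finally, $\mu_0\ge2/\kappa$.
\end{proof}

The three theorems together solve the problem of Section 2.4 at high accuracy.

\begin{corollary}\label{cor:main}
There is an absolute constant $c_2$ such that the following holds for every profile $\mu$, every $\kappa\ge2T$ and $0<\epsilon\le\kappa^{-c_2}$. The least number of state copies per subsystem that gives $\epsilon$-accuracy throughout $\cN(\mu,\kappa)$ is
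\[
\begin{array}{ll}
\Theta\big(\tau\log(1/\epsilon)\big)&\text{with structured arrival costs},\\[2pt]
\Theta\big(T\log(1/\epsilon)\big)&\text{with separable quadratic arrival costs and }N\ge1.
\end{array}
\]
The implied constants are absolute. The second statement refers to unconstrained networks.
\end{corollary}
\begin{proof}
Take $c_2=\max\{2c,6\}$, with $c$ from Theorem~\ref{thm:lower}. The lower bounds follow by taking logarithms in Theorems~\ref{thm:lower} and \ref{thm:sep}. The first upper bound is Theorem~\ref{thm:upper} with $N=0$. The proof of that theorem applies to every $B$ that satisfies \eqref{betasmall}. By Lemma~\ref{lem:beta}, it applies to $B(s)=s^m$ with $m=\lceil5Tp\rceil$. This is an ordinary window of length $m$ with a separable quadratic arrival cost.
\end{proof}

\section{Nonlinear and time-varying systems}\label{sec:nl}
Consider first the system
\[
x_{k+1}=Ax_k+\psi(x_k)+u_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb X,\qquad k\geq0,
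\]
where $\psi^i$ depends on the states in $\mathbb I_i$ and $|\psi(x)-\psi(x')|\le\ell\,|x-x'|_\Omega$ on $\mathbb X$. We run Algorithm~\ref{alg} with the known input $u_k+\psi(\hat x_k)$. It inherits the small-gain guarantee of the centralized estimator, with a loss of $\epsilon$ in the gain.

\begin{corollary}
In the setting of Theorem~\ref{thm:upper}, fix $\eta\in[\eta_0,1]$. Suppose that the centralized estimator for the linear part satisfies $[x^c-x]_{\Omega,k}\le\Gamma[\omega]_k$ for all $k$, all inputs and all trajectories in $\mathbb X$. If $\ell(\Gamma+\epsilon)<\eta$, then on the nonlinear system
\[
[\hat x-x]_{\Omega,k}\le\frac{\Gamma+\epsilon}{1-\ell(\Gamma+\epsilon)/\eta}\,[\omega]_k .
\]
\end{corollary}
\begin{proof}
The true trajectory solves the linear model with the modified input and the disturbance $w_k+\psi(x_k)-\psi(\hat x_k)$. Theorem~\ref{thm:upper}(b) holds for every input sequence. Hence
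\[
[\hat x-x]_{\Omega,k}\le(\Gamma+\epsilon)\big([\omega]_k+\ell\eta^{-1}[\hat x-x]_{\Omega,k}\big).\qedhere
\]
\end{proof}

For general nonlinear systems, Li and Yin \cite{liyin} update the arrival cost along successive linearizations, which form a time-varying model. The next result shows that good profiles of the frozen models do not ensure a small arrival cost. Accuracy is now measured against the time-varying Kalman filter, in the norm of its inverse error covariance.

\begin{corollary}
Let $T\ge4$ and $\mu(\theta)=\min\{1/T+|\theta|/4,\,1/4\}$ on $[-\pi,\pi]$, so that $\tau=O(\log T)$. For every $r$, there is a time-varying linear network whose frozen models all lie in $\cN(\mu,2T)$, and on which the estimators described in Theorem~\ref{thm:lower} satisfy $\epsilon\ge(2T)^{-c}e^{-cr/T}$.
\end{corollary}
\begin{proof}
Take the network of Theorem~\ref{thm:lower} for the constant profile $1/T$ and $\kappa=2T$. At time $k$, multiply the state and the output of each oscillator at angle $\theta_j$ by $e^{-\ii\theta_jk}$. This change of coordinates is local and orthogonal, so it preserves the lower bound. The oscillator becomes
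\[
a_{k+1}=a_k+\alpha e^{-\ii\theta_j(k+1)}\xi_k+w_k .
\]
In each frozen model, all oscillators are thus at angle zero. Step 1 of the proof of Theorem~\ref{thm:lower} uses neither the location of the angles nor the phases of the couplings. It shows that the frozen models lie in $\cN(\mu,2T)$.
\end{proof}

\section{Application to diffusion and transport networks}
A profile can often be read from the type of process and a bound on $P$, with no further knowledge of the sensors.

\begin{proposition}\label{prop:app}
Every detectable network satisfies $\sigma\ge1/(2\|P\|)$. If $\kappa\ge16\|P\|$, the network lies in $\cN(\mu,\kappa)$ for the profile in each row of Table~\ref{tab} whose condition on $A$ it meets.
\end{proposition}
\begin{table}[h]
\centering
\caption{Profiles for three types of state matrix, in noise-normalized coordinates.}\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
State matrix & Profile $\mu(\theta)$ & $T$ & $\tau$\\
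\midrule
$A=A\tp$ & $\frac14\max\{|\sin\theta|,\,8/\kappa\}$ & $\kappa/2$ & $\Theta(\log\kappa)$\\[2pt]
$\|2A-I\|\le1$ & $\frac14\max\{\sin^2(\theta/2),\,8/\kappa\}$ & $\kappa/2$ & $\Theta(\sqrt\kappa)$\\[2pt]
arbitrary & $2/\kappa$ & $\kappa/2$ & $\kappa/2$\\
\bottomrule
\end{tabular}
\end{table}
\begin{proof}
Let the unit vector $x$ attain $\sigma=\sigma(\theta)$, which is positive by detectability. Put $\varrho=1/(1+\sigma)$. Identity \eqref{square} with $\xi=\varrho e^{-\ii\theta}x$ and $\nu=0$ gives
\[
(1-\varrho^2)|x|_S^2\le|x-A\xi|^2+|C\xi|^2\le(1-\varrho+\varrho\sigma)^2 .
\]
Hence $1/\|P\|\le|x|_S^2\le4\sigma/(2+\sigma)\le2\sigma$.

If $A$ is symmetric, its spectrum is real and $\sigma(\theta)\ge|\sin\theta|$. If $\|2A-I\|\le1$, then
\[
\sigma(\theta)\ge\big|e^{\ii\theta}-\tfrac12\big|-\tfrac12=\frac{1-\cos\theta}{|e^{\ii\theta}-\frac12|+\frac12}\ge\sin^2\frac\theta2 .
\]
The values of $\tau$ follow by integration.
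\end{proof}

The first row covers heat or mass exchange between identical units on any graph. For this profile, Corollary~\ref{cor:main} replaces a window of order $\kappa\log(1/\epsilon)$ by an arrival cost of size $O(\log\kappa\,\log(1/\epsilon))$. By Theorem~\ref{thm:sep}, the long window is needed already for a symmetric state matrix.

The second row covers every nonnegative $A$ whose row and column sums are at most one and whose diagonal entries are at least $1/2$. An example is transport between tanks of equal volume and noise level, with arbitrary recycle streams, when at most half of a tank is exchanged per sample.

\begin{remark}
The constants in \eqref{filter} were chosen for short proofs. Only $\|B(\Psi)\|_S$ enters \eqref{betasmall}, and better zeros can be used when more is known. Suppose that $A\succeq0$ commutes with $C\tp C$. Then $\Psi$ is self-adjoint in the inner product defined by $S$. Suppose also that its spectrum lies in $[0,1-10^{-4}]$ and contains the right endpoint. After the substitution $s\mapsto(1-s)/(1+s)$, Zolotarev's bound \cite{bt17} provides $j$ real zeros for which
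\[
\|B(\Psi)\|_S\le2\exp\Big(-\frac{\pi^2j}{2\log(8\cdot10^4)}\Big).
\]
Counting the zero at the origin, $m=19$ then gives $\|B(\Psi)\|_S\le10^{-3}$. The delay line $B(s)=s^m$ needs $m>69{,}000$ for the same value.
\end{remark}

\section{Concluding Remarks}
For detectable linear time-invariant networks, a recursion that uses only local signals can reproduce the centralized arrival cost to any accuracy while keeping the sparsity of the process. When the joint problem is solved to optimality, the resulting estimator is stable for any coupling. At high accuracy, the necessary and sufficient number of variables in the worst case is set by the mean of the inverse Hautus profile. Separable quadratic arrival costs are limited by its maximum, however they are updated.

Three questions are left open. The upper and lower bounds match only when $\epsilon$ is below a fixed power of $1/\kappa$, so the optimal size at moderate accuracy is not determined. The effect of stopping the distributed solver early has not been analyzed. Finally, we do not know which nonlinear systems beyond the small-gain class admit a comparable saving.

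\begin{thebibliography}{99}
\bibitem{farina10} M.~Farina, G.~Ferrari-Trecate, R.~Scattolini. Moving-horizon partition-based state estimation of large-scale systems. \emph{Automatica}, 46(5):910--918, 2010.
\bibitem{farina24} M.~Farina, G.~Ferrari-Trecate, R.~Scattolini. Moving horizon partition-based state estimation of large-scale systems -- Revised version. arXiv:2401.17933, 2024.
\bibitem{liyin} X.~Li, X.~Yin. Approximating arrival costs in distributed moving horizon estimation: A recursive method. arXiv:2406.05966, 2024.
\bibitem{schneider15} R.~Schneider, R.~Hannemann-Tam\'as, W.~Marquardt. An iterative partition-based moving horizon estimator with coupled inequality constraints. \emph{Automatica}, 61:302--307, 2015.
\bibitem{schneider16} R.~Schneider, W.~Marquardt. Convergence and stability of a constrained partition-based moving horizon estimator. \emph{IEEE Transactions on Automatic Control}, 61(5):1316--1321, 2016.
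\bibitem{li23} X.~Li, S.~Bo, Y.~Qin, X.~Yin. Iterative distributed moving horizon estimation of linear systems with penalties on both system disturbances and noise. \emph{Chemical Engineering Research and Design}, 194:878--893, 2023.
\bibitem{rao01} C.~V.~Rao, J.~B.~Rawlings, J.~H.~Lee. Constrained linear state estimation -- a moving horizon approach. \emph{Automatica}, 37(10):1619--1628, 2001.
\bibitem{schiller23} J.~D.~Schiller, S.~Muntwiler, J.~K\"ohler, M.~N.~Zeilinger, M.~A.~M\"uller. A Lyapunov function for robust stability of moving horizon estimation. arXiv:2202.12744, 2022.
\bibitem{heuberger95} P.~S.~C.~Heuberger, P.~M.~J.~Van den Hof, O.~H.~Bosgra. A generalized orthonormal basis for linear dynamical systems. \emph{IEEE Transactions on Automatic Control}, 40(3):451--465, 1995.
\bibitem{wahlberg96} B.~Wahlberg, P.~M.~M\"akil\"a. On approximation of stable linear dynamical systems using Laguerre and Kautz functions. \emph{Automatica}, 32(5):693--708, 1996.
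\bibitem{wang04} L.~Wang. Discrete model predictive controller design using Laguerre functions. \emph{Journal of Process Control}, 14(2):131--142, 2004.
\bibitem{kazantzis98} N.~Kazantzis, C.~Kravaris. Nonlinear observer design using Lyapunov's auxiliary theorem. \emph{Systems \& Control Letters}, 34(5):241--247, 1998.
\bibitem{massoudi16} A.~Massoudi, M.~R.~Opmeer, T.~Reis. Analysis of an iteration method for the algebraic Riccati equation. \emph{SIAM Journal on Matrix Analysis and Applications}, 37(2):624--648, 2016.
\bibitem{ingerman00} D.~Ingerman, V.~Druskin, L.~Knizhnerman. Optimal finite difference grids and rational approximations of the square root. I. Elliptic problems. \emph{Communications on Pure and Applied Mathematics}, 53(8):1039--1066, 2000.
\bibitem{massei24} S.~Massei, L.~Saluzzi. On the data-sparsity of the solution of Riccati equations with applications to feedback control. arXiv:2408.16569, 2024.
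\bibitem{slip} P.~Rashidinejad, J.~Jiao, S.~Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899, 2020.
\bibitem{devore89} R.~A.~DeVore, R.~Howard, C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63:469--478, 1989.
\bibitem{bt17} B.~Beckermann, A.~Townsend. On the singular values of matrices with displacement structure. arXiv:1609.09494, 2016.
\end{thebibliography}
\end{document}
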